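# Conic Programming and Minimax Rates in High-Dimensional Additive Errors-in-variables Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse additive regression when all $p$ covariates are observed with noise and $p$ may be much larger than the sample size $n$. The covariates take values in the circle, and the $s\ge17$ non-zero components belong to the unit Sobolev ball of order $\beta>1/2$. The measurement errors are independent and have a known bounded density. The law of the design is unknown and satisfies eigenvalue and subgaussian conditions. If the Fourier coefficients of the errors decay as $|k|^{-a}$ with $a>1/2$, and $s\log(ep/s)\le n$, we show that the minimax squared $L_2$ error is of order

$$
s\Big(\frac sn\Big)^{\frac{2\beta}{2\nu+1}}+s\Big(\frac{s\log(ep/s)}{n}\Big)^{\frac{\beta}{\nu}},\qquad \nu=a+\max(a,\beta).
$$

This rate is attained by second order cone programming, with no knowledge of $s$ or $\beta$. We also find the minimax rate for Gaussian errors. In that case, selecting the components whose norm exceeds a small level $\rho$ takes $\exp\{\Theta((s/\rho^2)^{1/\beta})\}\log p$ observations when $p\ge2s$. Thus, under Gaussian measurement errors, additivity does not remove the curse of dimensionality.

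## 1 Introduction

The subject of this paper is additive regression with noisy covariates:

$$
y_i=\alpha+\sum_{j=1}^p f_j(x_{ij})+\xi_i,\qquad z_{ij}=x_{ij}+w_{ij},\qquad i=1,\dots,n. \tag{1}
$$

The data are the responses $y_i$ and the vectors $z_i=(z_{i1},\dots,z_{ip})$. The design points $x_i$, the errors $w_i$ and $\xi_i$, and the intercept $\alpha$ are not observed. We want to estimate $f(x)=\sum_jf_j(x_j)$ when at most $s$ of the functions $f_j$ are non-zero. As is common in deconvolution, see [8], the covariates take values in the circle $\mathbb T=\mathbb R/\mathbb Z$.

The linear version of (1), with regression function $x^T\theta$, is well understood. The first high-dimensional estimators are due to Rosenbaum and Tsybakov [20, 21] and to Loh and Wainwright [16]. Belloni, Rosenbaum and Tsybakov [2] introduced a conic programming estimator such that

$$
|\hat\theta-\theta|_2\le C(1+|\theta|_2)\sqrt{\frac{s\log p}{n}} \tag{2}
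$$

under a sensitivity condition on the design, for $s$ at most of order $\sqrt{n/\log p}$. They also proved that the factor $|\theta|_2$ cannot be removed, so that the signal itself acts as noise. Later work on the linear model includes [1, 7, 22].

Without measurement errors, sparse additive models are also well understood [14, 17, 19]. If the components belong to the unit Sobolev ball of order $\beta$ and the covariates are independent, the minimax squared error is of order

$$
s\,n^{-\frac{2\beta}{2\beta+1}}+\frac{s\log (p/s)}{n}, \tag{3}
$$

see [19]. A sample size polynomial in $s$ and $\log p$ then suffices to find the large components. In contrast, variable selection for a general smooth function of $s$ variables needs a sample size exponential in $s$ [6]. This gap is a main reason for using additive models.

For nonparametric regression with noisy covariates, the rates that we know of concern a fixed number of covariates. Fan and Truong [10] treat one covariate, and [5] treats general multivariate functions. Han and Park [12] study smooth backfitting for additive models. They obtain the univariate rate for mildly ill-posed errors and a slower rate otherwise. See also [13]. These results leave two questions open.

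* What is the optimal rate in (1) as a function of $n$, $p$ and $s$, and can it be attained in polynomial time? In particular, what becomes of the factor $|\theta|_2$ in (2)?
* Does additivity still allow variable selection from polynomially many observations?

We answer the first question for errors with polynomially decaying Fourier coefficients and for Gaussian errors. For Gaussian errors, we answer the second question in the negative.

Sections 2 and 3 contain the assumptions and the statistics on which our estimator is built. In Section 4, we define the estimator and prove a counterpart of (2). The role of $|\theta|_2$ is played by the norm of the *deconvolved* approximation of $f$. This norm grows with $s$, and it may diverge as the approximation is refined. This leads to the rate in the abstract, which differs from (3) in three ways, besides the usual cost of deconvolution. First, each component is estimated as if there were only $n/s$ observations. Second, the term containing $\log p$ has a nonparametric exponent. Third, when $a>\beta$, the degree of ill-posedness counts twice. For example, with Laplace errors and $\beta=2$, consistency is possible if and only if $n\gg s^{13/4}+s^3\log(ep/s)$. The corresponding condition in (3) is $n\gg s^{5/4}+s\log(p/s)$.

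In Section 5, we prove matching lower bounds. They hold even if $\xi_i=0$. The proof constructs designs in which many small oscillating components cancel the effect of other covariates on the response exactly. Section 6 uses the same construction for variable selection under Gaussian errors. All proofs are in the appendices.

## 2 Assumptions on the model

For $g\in L_2(\mathbb T)$, let $c_k(g)$, $k\in\mathbb Z$, be its Fourier coefficients, and set $\|g\|_\beta^2=\sum_k|k|^{2\beta}|c_k(g)|^2$. We write $\|\cdot\|$ for the $L_2$-norm with respect to Lebesgue measure. An *additive function* is a function $g(x)=\sum_{j=1}^pg_j(x_j)$ on $\mathbb T^p$ whose components are real and have zero integral. Thus $\|g\|^2=\sum_j\|g_j\|^2$. We call $g$ $s$-sparse if at most $s$ components are non-zero. We also use the norm defined by

$$
[g]^2=\sum_{j=1}^p\Big(\sum_k|c_k(g_j)|\Big)^2\ \ge\ \sum_{j=1}^p\|g_j\|_\infty^2 .
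$$

Let $\mathcal F(s,\beta,R)$ be the set of $s$-sparse additive functions with $\sum_j\|f_j\|_\beta^2\le R^2$. Let $\mathcal F_\infty(s,\beta,R)$ be its subset on which $\max_j\|f_j\|_\beta\le R/\sqrt s$. The class considered in the abstract is $\mathcal F_\infty(s,\beta,\sqrt s)$.

A random variable $\zeta$ is subgaussian with parameter $v^2$ if $\mathbb Ee^{t\zeta}\le e^{v^2t^2/2}$ for all real $t$. The triples $(x_i,\xi_i,w_i)$ are independent copies of a triple $(x,\xi,w)$ with the following properties.

*(A1) The law $P$ of $x$ belongs to the class $\mathcal P(M)$, $M\ge1$, defined as follows. For every bounded additive function $g$,*
$$M^{-1}\|g\|^2\le \operatorname{Var} g(x)\le M\|g\|^2,$$
*and $g(x)-\mathbb Eg(x)$ is subgaussian with parameter $M\sum_j\|g_j\|_\infty^2$.*

*(A2) Given $x$, the variable $\xi$ is centred and subgaussian with parameter $\sigma^2$.*

*(A3) The vector $w$ is independent of $(x,\xi)$. Its coordinates are i.i.d. with a known bounded density on $\mathbb T$, and $\varphi(k)=\mathbb Ee^{2\pi ikw_1}\neq0$ for all $k\in\mathbb Z$.*

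Assumption (A1) allows for dependent covariates. For example, let $x_j=\Phi(\zeta_j)$, where $\Phi$ is the standard normal distribution function and $\zeta$ is Gaussian with standard marginals. If the covariance matrix of $\zeta$ has its spectrum in $[M^{-1},M]$, then (A1) holds. The variance bounds follow from the Hermite expansion, see [11]. The subgaussian bound follows from Hoeffding's lemma and the inequality $\mathbb E\prod_jh_j(\zeta_j)\le\prod_j(\mathbb Eh_j(\zeta_j)^M)^{1/M}$ for $h_j\ge0$, proved in [4].

Explicit rates will be given for two types of errors.

*(O) For some $a>1/2$ and $c_\varphi\geq1$, we have $c_\varphi^{-1}|k|^{-a}\le|\varphi(k)|\le c_\varphi|k|^{-a}$ for all $k\ne0$.*

*(G) For some $\sigma_*>0$, we have $\varphi(k)=\exp(-2\pi^2\sigma_*^2k^2)$.*

Laplace errors taken modulo 1 satisfy (O) with $a=2$. Gaussian errors taken modulo 1 satisfy (G).

Throughout, $c$ and $C$, with or without indices, denote positive constants that depend only on $M$, $\sigma$, $\beta$ and the law of $w_1$. Those without indices may change from line to line. For an integer $K\ge1$, we set

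$$
\ell=\log(ep/s),\qquad t_K=s(K+\ell).
$$

## 3 Deconvolution and compensation

For a real trigonometric polynomial $g$, define

$$
\tilde g(t)=\sum_k\frac{c_k(g)}{\varphi(k)}\,e^{2\pi ikt}.
$$

This function is real, and $\mathbb E\tilde g(t+w_1)=g(t)$. Let $\mathcal H_K$ be the space of additive functions whose components are trigonometric polynomials of degree at most $K$. For $g\in\mathcal H_K$, we define $\tilde g$ componentwise. Set

$$
A_K=\max\Big\{\sqrt{K\log(eK)},\ \max_{|k|\le2K}|\varphi(k)|^{-1}\Big\},\qquad V(g)=[g]+\|\tilde g\|.
$$

For $g\in\mathcal H_K$, we have

$$
[g]\le\sqrt{2K}\,\|g\|,\qquad \|g\|\le\|\tilde g\|\le A_K\|g\|,\qquad V(g)\le3A_K\|g\|. \tag{4}
$$

The counterpart of the Gram matrix is the form $\Psi(g,h)=\operatorname{Cov}(g(x),h(x))$. As in the linear model [21, 2], substituting noisy quantities biases its diagonal blocks. We compensate for this bias by

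$$
D_{g,h}(z)=\sum_{j=1}^p\big\{\tilde g_j(z_j)\tilde h_j(z_j)-\widetilde{g_jh_j}(z_j)\big\}.
$$

For two independent observations $(y,z)$ and $(y',z')$, define

$$
\gamma_1(g)=\tfrac12(y-y')\{\tilde g(z)-\tilde g(z')\},
$$

$$
\Psi_1(g,h)=\tfrac12\Big(\{\tilde g(z)-\tilde g(z')\}\{\tilde h(z)-\tilde h(z')\}-D_{g,h}(z)-D_{g,h}(z')\Big).
$$

Let $\hat\gamma$ and $\hat\Psi$ be the averages of these statistics over $\lfloor n/2\rfloor$ disjoint pairs of observations. By Lemma 1 in Appendix A, $\hat\gamma(g)$ is unbiased for $\Psi(g,f)$, and $\hat\Psi$ is unbiased for $\Psi$. The form $\hat\Psi$ is symmetric, but it need not be positive semi-definite.

## 4 Estimator based on conic programming

Let $\mathcal U$ be the set of $s$-sparse $g\in\mathcal H_K$ with $\|g\|\le1$. For $\lambda>0$, the estimator $\hat f=\hat f(K,s,\lambda)$ is a solution of the problem

$$
\text{minimise }\ \sum_{j=1}^p\|h_j\|\ \text{ over } h\in\mathcal H_K\ \text{ such that }\ \sup_{g\in\mathcal U}|\hat\gamma(g)-\hat\Psi(g,h)|\le\lambda. \tag{5}
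$$

We set $\hat f=0$ if there is no feasible point. This is a compensated variant of the group Dantzig selector [15].

In the real trigonometric basis, the linear form $\hat\gamma-\hat\Psi(\cdot,h)$ consists of $p$ blocks $r_j(h)\in\mathbb R^{2K}$, which are affine in $h$. The constraint in (5) says that the $s$ largest values of $|r_j(h)|_2^2$ add up to at most $\lambda^2$. Equivalently, there exist $v,v_1,\dots,v_p\ge0$ such that $|r_j(h)|_2^2\le v+v_j$ for all $j$ and $sv+\sum_jv_j\le\lambda^2$. Hence (5) is a second order cone program with $O(Kp)$ variables.

Denote by $f^K$ the orthogonal projection of $f$ on $\mathcal H_K$. The results of this section are proved in Appendix B.

**Theorem 1.** *Let (A1)–(A3) hold, and let $f$ be $s$-sparse with $[f]<\infty$. There exist constants $c_0$ and $C_0$ such that, if $A_K^4t_K\le c_0n$ and*

$$
\lambda\ \ge\ M\|f-f^K\|+C_0A_K\big(\sigma+[f]+\|\widetilde{f^K}\|\big)\sqrt{t_K/n}, \tag{6}
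$$

*then $\|\hat f-f\|\le13M\lambda$ with probability at least $1-e^{-t_K}$.*

The factor in parentheses in (6) is the counterpart of $1+|\theta|_2$ in (2). To describe the resulting rates, we define $\psi>0$ by

$$
\psi^2=\begin{cases}\min\Big\{1,\ \big(\tfrac sn\big)^{\frac{2\beta}{2\nu+1}}+\big(\tfrac{s\ell}{n}\big)^{\frac\beta\nu}\Big\},\quad \nu=a+\max(a,\beta),&\text{under (O)},\\[2mm] \big\{\log\big(e+\tfrac{n}{s\ell}\big)\big\}^{-\beta},&\text{under (G)}.\end{cases} \tag{7}
$$

**Corollary 1.** *Let (A1)–(A3) and either (O) or (G) hold. Let $f\in\mathcal F(s,\beta,R)$ with $\beta>1/2$ and $R\ge1$. Take $c_1$ small enough and $C_1$ large enough. Let $K$ be the largest element of $\{1,2,4,\dots\}$ such that*

$$
K^{2\nu}t_K\le c_1n\ \text{ under (O)},\qquad A_K^4K^{2\beta}t_K\le c_1n\ \text{ under (G)},
$$

*and let $\lambda=C_1RK^{-\beta}$. If there is no such $K$, set $\hat f=0$. Then $\|\hat f-f\|\le CR\psi$ with probability at least $1-e^{-s\ell}$.*

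This choice of tuning parameters depends on $s$, $\beta$ and $R$. Under (O), it can be replaced by the following data-driven rule. On the first half of the sample, compute $\hat f(K,s',\lambda)$ for all values such that

* $K\in\{1,2,4,\dots\}$ and $A_K^4\log^6n\le n$;
* $s'=\min(2^i,p)$ for an integer $i$ with $1\le2^i\le n$;
* $\lambda\in[n^{-1},n^2]$ is an integer power of two.

Add the zero function, with $K=1$, to these candidates. Let $\hat\gamma'$ and $\hat\Psi'$ be computed on the second half. Define $\check f$ as a candidate $h$ minimising

$$
\hat\Psi'(h,h)-2\hat\gamma'(h)+\operatorname{pen}(h),\qquad \operatorname{pen}(h)=\frac{A_K^2\log^6n}{n}\,\{1+V(h)^2\}, \tag{8}
$$

where $K$ is the degree used to compute $h$. This estimator depends only on the data and on $\varphi$. It requires the solution of $O(\log^3n)$ conic programs.

**Theorem 2.** *Let (A1)–(A3) and (O) hold. Let $f\in\mathcal F(s,\beta,R)$ with $\beta>1/2$ and $1\le R\le n$. Then, for $n\ge C$, we have $\|\check f-f\|\le CR\psi$ with probability at least $1-C/\log n$.*

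Thus adaptation costs no logarithmic factor.

The change of exponent at $a=\beta$ is the point beyond which $\|\widetilde{f^K}\|$ can diverge with $K$. It resembles the elbows found in inverse problems with an estimated operator [9, 18]. Here the error law is known, and the estimated operator is $\Psi$. If $P$ were known, one could use $\Psi$ in (5), and the same proof would give (7) with $\nu=a+\beta$. The next section shows that the loss for $a>\beta$ cannot be avoided when $P$ is unknown.

## 5 Minimax lower bounds

Write $\mathbb P_{f,P}$ for the law of the sample when $\alpha=0$ and $\xi$ is independent of $x$, with an arbitrary fixed distribution. For instance, $\xi$ may be Gaussian or identically zero. The following theorem is proved in Appendix C.

**Theorem 3.** *There exists an absolute constant $M_0$ with the following property. Let (A3) and either (O) or (G) hold. Let $17\le s\le p$, $\beta>1/2$ and $R>0$. Then, for all $n\ge1$,*

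$$
\inf_{\hat T}\ \sup_{P\in\mathcal P(M_0)}\ \sup_{f\in\mathcal F_\infty(s,\beta,R)}\mathbb P_{f,P}\big[\|\hat T-f\|\ge cR\psi\big]\ge\frac12,
$$

*where the infimum is over all estimators.*

Together with Corollary 1, this shows that $R\psi$ is the minimax rate on both $\mathcal F(s,\beta,R)$ and $\mathcal F_\infty(s,\beta,R)$ for $R\ge1$, $s\ge17$ and $M\ge M_0$. No growth condition relating $n$ to $p$ or $s$ is needed. The rate in the abstract corresponds to $R=\sqrt s$.

The same conclusions hold for real errors and real covariates of unrestricted range, when the components are periodic and (A1) is imposed modulo 1. For the upper bounds, reduce the data modulo 1. For the lower bound, add to each $x_{ij}$ an independent integer, uniform on $\{1,\dots,N\}$. As $N\to\infty$, the integer parts of the $z_{ij}$ become independent of the reduced data in total variation. We do not claim the lower bound when the errors are real and the covariates are confined to a fixed interval.

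## 6 Variable selection under Gaussian errors

Let $f\in\mathcal F_\infty(s,\beta,\sqrt s)$, so that $\|f_j\|_\beta\le1$ for all $j$. We say that a set $\hat S\subseteq\{1,\dots,p\}$ is *correct at level* $\rho$ if

$$
\{j:\|f_j\|\ge\rho\}\ \subseteq\ \hat S\ \subseteq\ \{j:f_j\ne0\}.
$$

Nothing is required of the non-zero components with norm smaller than $\rho$.

**Theorem 4.** *Let (A3) and (G) hold, and let $\beta>1/2$ and $17\le s\le p/2$. There exists $\rho_0>0$, depending only on $\beta$ and $\sigma_*$, such that the following holds for $0<\rho\le\rho_0$.*

*(i) Assume (A1), (A2) and $n\ge\exp\{C(s/\rho^2)^{1/\beta}\}\log p$. Let $\hat f$ be the estimator of Corollary 1 with $R=\sqrt s$. Then $\{j:\|\hat f_j\|\ge\rho/2\}$ is correct at level $\rho$ with probability at least $1-1/p$.*

*(ii) Assume $n\le\exp\{c(s/\rho^2)^{1/\beta}\}\log p$. Then, for every selector $\hat S$, there exist $f\in\mathcal F_\infty(s,\beta,\sqrt s)$ and $P\in\mathcal P(M_0)$ such that $\hat S$ is correct at level $\rho$ with probability at most $1/2$. Moreover, $P$ can be chosen so that each of its bivariate marginal densities $\pi_{jl}$ satisfies, for all integers $r\ge0$,*

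$$
\|\pi_{jl}-1\|_{C^r}\le C_r\,s^{-1/2}(s/\rho^2)^{r/(2\beta)}, \tag{9}
$$

*where $C_r$ also depends on $r$.*

To interpret this result, fix $\rho$ and let $s$ grow. If $x$ is known to be uniform on $\mathbb T^p$, then of the order of $s\log p$ observations suffice. Indeed, it is enough to threshold empirical estimates of a bounded number of Fourier coefficients of each component. By (9), the designs in part (ii) are close to pairwise independent, in every $C^r$ norm with $r<\beta$. Yet they require a sample size exponential in $s^{1/\beta}$. The reason is that many weak dependences add up. Each of them lies at a frequency that the measurement errors almost erase, and together they hide a component of fixed size.

## Appendix A. Bounds on stochastic error terms

In this appendix, (A1)–(A3) hold and $[f]<\infty$.

**Lemma 1.** *Let $g,h\in\mathcal H_K$ with $\|g\|\le1$. Then $\mathbb E\Psi_1(g,h)=\Psi(g,h)$ and $\mathbb E\gamma_1(g)=\Psi(g,f)$. Each of the variables*

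$$
\zeta=\frac{\Psi_1(g,h)}{A_KV(h)},\qquad \zeta=\frac{\gamma_1(g)}{A_K(\sigma+[f])}
$$

*(with $0/0=0$) satisfies*

$$
\mathbb E\zeta^2\le C,\qquad(\mathbb E|\zeta|^q)^{1/q}\le CKq\quad\text{for all }q\ge1. \tag{10}
$$

*If in addition $[f]\le Cn$ and $n\ge2$, then*

$$
\mathbb E\gamma_1(g)^2\le CA_K^2(1+\|f\|^2)\log n. \tag{11}
$$

*Proof.* For a trigonometric polynomial $u$, set $e_j(u)=\tilde u(z_j)-u(x_j)$, and define $e_j'(u)$ in the same way from the second observation. Given $(x,x',\xi,\xi')$, these variables are centred, and they are independent across coordinates and observations. Since the error density is bounded, their conditional variances are at most $C\|\tilde u\|^2$. Set

$$
d_g=g(x)-g(x'),\qquad \varepsilon_g=\sum_j\{e_j(g_j)-e_j'(g_j)\}.
$$

By (A1), $d_g$ is subgaussian with parameter $C[g]^2\le CA_K^2$. Conditionally, $\varepsilon_g$ has variance at most $C\|\tilde g\|^2$, and by Hoeffding's lemma it is subgaussian with parameter $C[\tilde g]^2$. Analogous bounds hold for $h$.

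Expanding the definition of $\Psi_1$ gives

$$
2\Psi_1(g,h)=d_gd_h+d_g\varepsilon_h+d_h\varepsilon_g+\Gamma-U-U', \tag{12}
$$

where

$$
\Gamma=\varepsilon_g\varepsilon_h-\sum_j\{e_j(g_j)e_j(h_j)+e_j'(g_j)e_j'(h_j)\},
$$

$$
U=\sum_j\{g_j(x_j)e_j(h_j)+h_j(x_j)e_j(g_j)-e_j(g_jh_j)\},
$$

and $U'$ is the copy of $U$ for the second observation. All terms in (12) but the first are conditionally centred. Hence $\mathbb E\Psi_1(g,h)=\Psi(g,h)$.

The second moments of the first three terms in (12) are at most $CA_K^2[h]^2$, $CA_K^2\|\tilde h\|^2$ and $CA_K^2[h]^2$, respectively. The variable $\Gamma$ is a bilinear form in conditionally independent centred variables, with the diagonal removed. Its conditional second moment is at most twice the product of the conditional variances of $\varepsilon_g$ and $\varepsilon_h$. Thus $\mathbb E\Gamma^2\le CA_K^2\|\tilde h\|^2$. Since $g_jh_j$ has degree at most $2K$,

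$$
\mathbb EU^2\le C\sum_j\big(\|g_j\|_\infty^2\|\tilde h_j\|^2+\|h_j\|_\infty^2\|\tilde g_j\|^2+A_K^2\|g_j\|^2\|h_j\|_\infty^2\big)\le CA_K^2V(h)^2.
$$

This proves the first bound in (10) for $\Psi_1$.

For higher moments, note that $[g]\le[\tilde g]\le\sqrt{2K}A_K$ and $[h]\le[\tilde h]\le\sqrt{2K}\|\tilde h\|$. By the Cauchy–Schwarz inequality, the $L_q$-norm of $(d_g+\varepsilon_g)(d_h+\varepsilon_h)$ is at most $Cq[\tilde g][\tilde h]$. Also, $|D_{g,h}|\le[\tilde g][\tilde h]+A_K[g][h]$. This proves the second bound.

Next, $2\gamma_1(g)=(y-y')(d_g+\varepsilon_g)$, which has mean $2\Psi(g,f)$. The variable $y-y'$ is subgaussian with parameter $C(\sigma+[f])^2$. Therefore

$$
\mathbb E(y-y')^2d_g^2\le CA_K^2(\sigma+[f])^2,\qquad \mathbb E(y-y')^2\varepsilon_g^2\le CA_K^2\,\mathbb E(y-y')^2,
$$

and the $L_q$-norm of $\gamma_1(g)$ is at most $Cq(\sigma+[f])[\tilde g]$. This gives (10) for $\gamma_1$.

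To prove (11), note that $\mathbb E(y-y')^2\le C(1+\|f\|^2)$. The event $\{d_g^2>CA_K^2\log n\}$ has probability at most $n^{-4}$. By the Cauchy–Schwarz inequality, it contributes at most $CA_K^2(\sigma+[f])^2n^{-2}\le CA_K^2$ to $\mathbb E(y-y')^2d_g^2$. Its complement contributes at most $CA_K^2(1+\|f\|^2)\log n$. ∎

**Lemma 2.** *If $K^2\log^2(eK)\,t_K\le n$, then, with probability at least $1-e^{-t_K}$, the following bounds hold for all $g,h\in\mathcal U$:*

$$
|\hat\gamma(g)-\Psi(g,f)|\le CA_K(\sigma+[f])\sqrt{t_K/n}, \tag{13}
$$

$$
|\hat\Psi(g,f^K)-\Psi(g,f^K)|\le CA_KV(f^K)\sqrt{t_K/n}, \tag{14}
$$

$$
|\hat\Psi(g,h)-\Psi(g,h)|\le CA_K^2\sqrt{t_K/n}. \tag{15}
$$

*Proof.* Let $\zeta$ satisfy (10), and write the second bound as $bq$, with $b=CK\ge e$. Set $b_1=4eb\log b$. Markov's inequality with $q=4\log b$ gives $\mathbb P(|\zeta|>b_1)\le b^{-4}$. Hence, for integers $r\ge3$,

$$
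\mathbb E|\zeta|^r\le Cb_1^{r-2}+(2br)^rb^{-2}\le C\,r!\,(Cb_1)^{r-2}.
$$

We can therefore apply Bernstein's inequality [3, Theorem 2.10]. With probability at least $1-2e^{-12t_K}$, the average of $\lfloor n/2\rfloor$ independent copies of $\zeta$ differs from its mean by at most

$$
C\big(\sqrt{t_K/n}+K\log(eK)\,t_K/n\big)\le C\sqrt{t_K/n}.
$$

For each set of $s$ indices, take a $1/4$-net of the corresponding unit ball, which has dimension $2Ks$. The union of these nets has at most $\binom ps9^{2Ks}\le e^{5t_K}$ elements. The supremum of the absolute value of a linear form on $\mathcal U$, or of a bilinear form on $\mathcal U\times\mathcal U$, is at most twice its maximum on the net. We now apply Lemma 1, using $V(h)\le3A_K$ for (15). The total probability of failure is at most $2e^{-12t_K}(e^{10t_K}+2e^{5t_K})\le e^{-t_K}$, because $t_K\ge2$. ∎

## Appendix B. Proofs of Theorem 1, Corollary 1 and Theorem 2

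**Proof of Theorem 1.** For $c_0\le1$, the condition of Lemma 2 holds, and we work on the event of that lemma. By (A1), $|\Psi(g,f-f^K)|\le M\|f-f^K\|$ for $g\in\mathcal U$. Together with (13), (14) and (6), this shows that $f^K$ is feasible for (5) if $C_0$ is large enough.

Set $\Delta=\hat f-f^K$, and let $S$ be the set of non-zero components of $f$. Since $\sum_j\|\hat f_j\|\le\sum_j\|f_j^K\|$, we have $\sum_{j\notin S}\|\Delta_j\|\le\sum_{j\in S}\|\Delta_j\|$. Hence $\sum_j\|\Delta_j\|\le2\sqrt s\,\|\Delta\|$.

Order the components of $\Delta$ by decreasing norm and cut them into consecutive blocks of size $s$. This writes $\Delta=\sum_l\Delta^{(l)}$, where the terms are $s$-sparse and

$$
\sum_l\|\Delta^{(l)}\|\le\|\Delta\|+s^{-1/2}\sum_j\|\Delta_j\|\le3\|\Delta\|.
$$

Both $\hat f$ and $f^K$ are feasible, so $|\hat\Psi(g,\Delta)|\le2\lambda$ for all $g\in\mathcal U$. Summing over the blocks gives $\hat\Psi(\Delta,\Delta)\le6\lambda\|\Delta\|$. On the other hand, (A1) and (15) give, for $c_0$ small enough,

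$$
\hat\Psi(\Delta,\Delta)\ge\big(M^{-1}-9C\sqrt{c_0}\big)\|\Delta\|^2\ge(2M)^{-1}\|\Delta\|^2.
$$

Thus $\|\Delta\|\le12M\lambda$. It remains to add $\|f-f^K\|\le\lambda$. ∎

**Proof of Corollary 1.** For $f\in\mathcal F(s,\beta,R)$ with $\beta>1/2$, we have $\|f\|\le R$, $[f]\le CR$ and $\|f-f^K\|\le RK^{-\beta}$. If no $K$ is admissible, then $n\le Cs\ell$, so that $\psi\ge c$ and the claim is immediate.

Under (O), we have $A_K\le CK^a$ and

$$
\sigma+[f]+\|\widetilde{f^K}\|\le CRK^{\max(a-\beta,0)}=CRK^{\nu-a-\beta}. \tag{16}
$$

Thus the last term in (6) is at most $CRK^{\nu-\beta}\sqrt{t_K/n}\le CRK^{-\beta}$. Moreover, $A_K^4t_K\le CK^{2\nu}t_K\le c_0n$. Under (G), we use $\|\widetilde{f^K}\|\le A_KR$ and reach the same two conclusions. In both cases, Theorem 1 gives $\|\hat f-f\|\le CRK^{-\beta}$.

Finally, $2K$ is not admissible. Under (O), this implies that $K^{2\nu+1}\ge cn/s$ or $K^{2\nu}\ge cn/(s\ell)$. Under (G), it implies $n/(s\ell)\le e^{CK^2}$. Hence $K^{-\beta}\le C\psi$. ∎

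**Proof of Theorem 2.** We first show that, with probability at least $1-1/\log n$, some candidate $h_0$ satisfies

$$
r_0^2+\operatorname{pen}(h_0)\le CR^2\psi^2,\qquad r_0=\|h_0-f\|. \tag{17}
$$

Let $s'=\min(2^{\lceil\log_2s\rceil},p)$. Define $K$ and $t_K$ as in Corollary 1, with sparsity $s'$ and the first half of the sample. If no $K$ is admissible, then $\psi\ge c$ and we take $h_0=0$.

Otherwise, $cn\le K^{2\nu}t_K\le c_1n$. Since $K\le t_K$, it follows that $t_K\ge cn^{1/(2\nu+1)}\ge\log^6n$ for large $n$. Consequently, $K$ and $s'$ belong to the grids, and so does some $\lambda\in[C_1RK^{-\beta},2C_1RK^{-\beta}]$. Let $h_0=\hat f(K,s',\lambda)$. By Theorem 1, $r_0\le CRK^{-\beta}$ with probability at least $1-e^{-t_K}$. On this event, (4) and (16) give

$$
V(h_0)\le V(f^K)+3A_Kr_0\le CRK^{\nu-a-\beta}.
$$

Thus $\operatorname{pen}(h_0)\le CR^2K^{2\nu-2\beta}t_K/n\le CR^2K^{-2\beta}$, and (17) follows.

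We now condition on the first half of the sample. For a candidate $h$, set $\Delta=h-h_0$. Let $\bar K$ be the larger of the degrees attached to $h$ and $h_0$, and let $\bar h$ be one of these two candidates with degree $\bar K$. The difference between the unpenalised criteria (8) at $h$ and at $h_0$ is

$$
\hat\Psi'(\Delta,h+h_0)-2\hat\gamma'(\Delta)=\Psi(h-f,h-f)-\Psi(h_0-f,h_0-f)+\mathcal E(h),
$$

where $\mathcal E(h)$ is centred. By (4), both $V(h)$ and $V(h_0)$ are at most $V(\bar h)+3A_{\bar K}\|\Delta\|$, and $\|f\|\le V(h_0)+r_0$. Therefore (10) and (11) yield

$$
\mathbb E\,\mathcal E(h)^2\le\frac{C\log n}{n}A_{\bar K}^2\|\Delta\|^2\big(1+V(\bar h)+A_{\bar K}\|\Delta\|+r_0\big)^2.
$$

There are at most $C\log^3n$ candidates. We apply Chebyshev's inequality at $\log^2n$ standard deviations and use $A_{\bar K}^4\log^6n\le n$. With probability at least $1-C/\log n$, all candidates satisfy

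$$
|\mathcal E(h)|\le\frac{C\|\Delta\|}{\sqrt{\log n}}\Big(\sqrt{\operatorname{pen}(\bar h)}+\|\Delta\|+r_0\Big)\le\frac{C}{\sqrt{\log n}}\Big(\|h-f\|^2+r_0^2+\operatorname{pen}(h)+\operatorname{pen}(h_0)\Big).
$$

By the definition of $\check f$ and (A1),

$$
M^{-1}\|\check f-f\|^2+\operatorname{pen}(\check f)\le Mr_0^2+\operatorname{pen}(h_0)+|\mathcal E(\check f)|.
$$

For large $n$, the last two displays imply $\|\check f-f\|^2\le C\{r_0^2+\operatorname{pen}(h_0)\}$. We conclude by (17). ∎

## Appendix C. Proofs of Theorem 3 and Theorem 4

We use Fano's inequality in the following form, see [23, Section 2.7]. Consider $N$ laws of one observation, each within $\chi^2$-divergence $d$ of a common law. Then any test between them, based on $n$ independent observations, has maximal probability of error at least

$$
1-\frac{nd+\log2}{\log N}. \tag{18}
$$

The *maximal correlation* between random elements $U$ and $Z$ is the smallest $\varrho\ge0$ such that $\operatorname{Var}\mathbb E[F(U)\mid Z]\le\varrho^2\operatorname{Var}F(U)$ for all square integrable $F(U)$. For independent pairs $(U_j,Z_j)$, the maximal correlation between $(U_j)_j$ and $(Z_j)_j$ is the largest of the individual ones [24].

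### C.1 Hiding a function in the design

Fix a $C^\infty$ odd function $\eta$ on $\mathbb T$ such that $\eta(t)=t$ for $|t|\le1/4$. Fix also a random variable $\tau$ with a $C^\infty$ density supported in $[-1/16,1/16]$.

The parameters of the construction are integers $G\ge1$, $T\ge2$, $L\ge1$ and a number $b>0$. Let $J$ be a set of $4GT$ indices, divided into $G$ groups of $T$ quadruples each. Let $I$ be the complement of $J$. The vector $x_I$ is uniform on $\mathbb T^I$. Let $\delta$ be an additive function of $x_I$, and set

$$
u=\frac{\delta(x_I)}{4Gb}.
$$

We assume that $u$ is subgaussian with parameter $v^2$, and that

$$
|u|\le1/16,\qquad Gv^2\le T. \tag{19}
$$

Given $x_I$, the $G$ groups are generated independently as follows. One quadruple of the group, chosen uniformly at random, is called *compensating*. The other coordinates of the group are called *free*. They are independent and uniform on $\mathbb T$. The four compensating coordinates are

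$$
\frac{m_l+\tau_l-\bar\tau+\tau_0-u}{L}\ \bmod 1,\qquad l=1,\dots,4. \tag{20}
$$

Here the $m_l$ are uniform on $\{0,\dots,L-1\}$, the variables $\tau_0,\dots,\tau_4$ are copies of $\tau$, all of these are independent, and $\bar\tau=(\tau_1+\dots+\tau_4)/4$. Denote by $P_\delta$ the resulting law of $x$, and define

$$
f_\delta(x)=\delta(x_I)+b\sum_{j\in J}\eta(Lx_j).
$$

Each component indexed by $J$ has Sobolev norm $bL^\beta\|\eta\|_\beta$.

We have $|\tau_l-\bar\tau+\tau_0-u|\le1/4$. Hence the compensating quadruple of a group contributes exactly $4b(\tau_0-u)$ to $f_\delta(x)$. Summing over the grogroups, we obtain

$$
f_\delta(x)=b\sum_{j\text{ free}}\eta(Lx_j)+4b\sum_{\text{groups}}\tau_0. \tag{21}
$$

Thus $\delta$ has disappeared from the response.

**Lemma 3.** *Under (19), $P_\delta\in\mathcal P(M_0)$ for an absolute constant $M_0$.*

*Proof.* All constants in this proof are absolute. Write a bounded additive function as $g=g^I+g^J$ according to the index sets. Then $\operatorname{Var}g^I=\|g^I\|^2$, and $g^I$ is subgaussian with parameter $\sum_{j\in I}\|g_j\|_\infty^2$.

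Given $x_I$, a compensating coordinate has density $t\mapsto\pi_1(Lt+u)$, where $\pi_1$ is the smooth density of $\tau_1-\bar\tau+\tau_0$ on $\mathbb T$. In particular, $\mathbb E[g_j(x_j)^2\mid x_I]\le C\|g_j\|^2$ for such a coordinate. The free terms are independent and centred. Each coordinate is free with probability $1-1/T\ge1/2$. Conditioning on the compensating quadruple in each group, we find

$$
\tfrac12\|g^J\|^2\le\operatorname{Var}(g^J\mid x_I)\le C\|g^J\|^2. \tag{22}
$$

The conditional mean of $g^J$ is $\mu(u)=T^{-1}\sum_{j\in J}\int g_j(t)\pi_1(Lt+u)\,dt$. It satisfies

$$
|\mu(u)-\mu(0)|\le\frac{C|u|}{T}\sum_{j\in J}\|g_j\|\le C|u|\sqrt{G/T}\,\|g^J\|.
$$

By (19), $\mu(u)-\mathbb E\mu(u)$ is therefore subgaussian with parameter $C\|g^J\|^2$. With (22), this gives $\operatorname{Var}g^J\le C\|g^J\|^2$, and hence $\operatorname{Var}g\le C\|g\|^2$.

Conversely, (22) gives $\|g^J\|^2\le2\operatorname{Var}g$. It follows that $\|g^I\|^2\le2\operatorname{Var}g+2\operatorname{Var}g^J\le C\operatorname{Var}g$.

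It remains to check that $g^J-\mu(u)$ is subgaussian. Within one group, let $\omega^2$ be the sum of the $\|g_j\|_\infty^2$. The four compensating terms add up to at most $2\omega$ in absolute value. The sum of the free terms is subgaussian with parameter $\omega^2$. So, given $x_I$, the centred contribution of the group is subgaussian with parameter $C\omega^2$. The groups are conditionally independent, and the lemma follows. ∎

Set $a=1$ under (G), and define $\omega_L=\sup_{k\ne0}|k|^a|\varphi(Lk)|$. Then

$$
\omega_L\le CL^{-a}\ \text{ under (O)},\qquad \omega_L\le Ce^{-cL^2}\ \text{ under (G)}. \tag{23}
$$

**Lemma 4.** *Assume (19), $\omega_L\le c_2$ and $Gv^2\omega_L^2\le c_2$, for a small enough constant $c_2<1$. Let $\varrho$ be the maximal correlation between $u$ and $z_I$. Under $(f_\delta,P_\delta)$, the law of one observation $(y,z)$ is within $\chi^2$-divergence*

$$
C\varrho^2\,Gv^2\,\omega_L^2
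$$

*of a law that depends on $\delta$ only through the distribution of $u$.*

*Proof.* Consider a compensating quadruple and condition on $\tau_0-u=t$. Let $H_t$ be the density of its four noisy coordinates, and set $\Lambda(r)=\mathbb Ee^{2\pi ir\tau}$. The characteristic function of $H_t$ vanishes outside $L\mathbb Z^4$. At $Lk$, with $\bar k=(k_1+\dots+k_4)/4$, it equals

$$
e^{8\pi i\bar kt}\prod_{l=1}^4\varphi(Lk_l)\,\Lambda(k_l-\bar k).
$$

For $k\ne0$, the inequality $1+|\bar k|\le(1+|k_l|)(1+|k_l-\bar k|)$ gives

$$
\prod_l|\varphi(Lk_l)|\le C\omega_L\prod_l(1+|k_l|)^{-a}\le C\omega_L(1+|\bar k|)^{-4a}\prod_l(1+|k_l-\bar k|)^a.
$$

The function $\Lambda$ decays faster than any power, and $4a>2$. Summing first over the $k$ with a given value of $\bar k$, we get

$$
\sum_{k\ne0}(1+|\bar k|)\prod_l|\varphi(Lk_l)\Lambda(k_l-\bar k)|\le C\omega_L\sum_{\bar k\in\mathbb Z/4}(1+|\bar k|)^{1-4a}\le C\omega_L.
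$$

Thus $|H_t-1|\le C\omega_L\le1/2$ and $|\partial_tH_t|\le C\omega_L$ everywhere. It follows that

$$
\chi^2(H_t,H_{t'})\le C\omega_L^2(t-t')^2. \tag{24}
$$

Let $O$ consist of $z_J$, $\xi$, the positions of the compensating quadruples, the variables $\tau_0$, and the free coordinates of $x$. By (21), $(y,z)$ is a function of $(z_I,O)$, and this function does not involve $\delta$. The law of $O$ given $(x_I,z_I)$ depends only on $u$. We denote it by $Q_u$. By (24) and the independence of the groups,

$$
1+\chi^2(Q_u,Q_{u'})\le\exp\{CG\omega_L^2(u-u')^2\}. \tag{25}
$$

Let $q_u=dQ_u/dQ_0$, $\bar q=\mathbb Eq_u$ and $\bar Q=\mathbb EQ_u$. As a reference law for $(z_I,O)$, we take the product of the uniform law and $\bar Q$. Since $z_I$ is uniform, the divergence from this reference equals

$$
\int\frac{\operatorname{Var}\mathbb E[q_u(o)\mid z_I]}{\bar q(o)}\,dQ_0(o)\le\varrho^2\int\frac{\operatorname{Var}q_u(o)}{\bar q(o)}\,dQ_0(o)=\varrho^2\,\mathbb E\chi^2(Q_u,\bar Q).
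$$

By convexity, $\mathbb E\chi^2(Q_u,\bar Q)\le\mathbb E\chi^2(Q_u,Q_{u'})$, where $u'$ is an independent copy of $u$. Since $u-u'$ is subgaussian with parameter $2v^2$, inequality (25) bounds this quantity by

$$
(1-CGv^2\omega_L^2)^{-1/2}-1\le CGv^2\omega_L^2.
$$

Passing from $(z_I,O)$ to $(y,z)$ does not increase the divergence. ∎

### C.2 Perturbations with small maximal correlation

Under (O), we need perturbations all of whose transformations are attenuated by the errors. Let $r=\lceil a\rceil$, and let $\varsigma_0,\dots,\varsigma_{2^r-1}\in\{-1,1\}$ be the coefficients of the polynomial $\prod_{l=0}^{r-1}(1-X^{2^l})$. These are the classical Prouhet–Thue–Morse signs. As the polynomial has a zero of order $r$ at $X=1$,

$$
\sum_i\varsigma_i\,\Pi(i)=0\quad\text{for every polynomial }\Pi\text{ of degree less than }r. \tag{26}
$$

Fix a non-zero $C^\infty$ function $\theta_0$ with compact support in $(0,1)$ and values in $[0,1]$. For $\epsilon\in\{-1,1\}^K$, define

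$$
\theta(t)=\sum_i\varsigma_i\theta_0(2^rt-i),\qquad \theta_\epsilon(t)=\sum_{k=1}^K\epsilon_k\theta(Kt-k+1).
$$

We view $\theta_\epsilon$ as a function on $\mathbb T$. If $x_1$ is uniform, the law of $\theta_\epsilon(x_1)$ is symmetric and does not depend on $\epsilon$. Moreover, $\|\theta_\epsilon\|_\beta\le CK^\beta$. This is clear for integer $\beta$ and follows by interpolation in general.

**Lemma 5.** *Under (O), if $x_1$ is uniform, the maximal correlation between $\theta_\epsilon(x_1)$ and $z_1$ is at most $CK^{-a}$.*

*Proof.* Let $g=F\circ\theta_\epsilon$ have zero integral. Then

$$
\operatorname{Var}\mathbb E[g(x_1)\mid z_1]=\sum_{k\ne0}|\varphi(k)c_k(g)|^2.
$$

It suffices to show that

$$
\sum_{k\ne0}|k|^{-2a}|c_k(g)|^2\le CK^{-2a}\|g\|^2. \tag{27}
$$

The even and odd parts of $F$ give orthogonal functions with zero integral, so we can treat them separately.

If $F$ is even, then $g$ has period $1/K$. Its frequencies are multiples of $K$, and (27) holds.

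If $F$ is odd, then $F(\theta(t))=\sum_i\varsigma_iF(\theta_0(2^rt-i))$. By (26), $g$ is orthogonal to the polynomials of degree less than $r$ on each interval $[(k-1)/K,k/K]$. On such an interval, integrate $g$ $r$ times from the left endpoint. The result vanishes at both endpoints, together with its first $r-1$ derivatives. We obtain a function $g_*$ on $\mathbb T$ such that $g_*^{(r)}=g$ and $\|g_*\|\le K^{-r}\|g\|$. This proves (27) with $r$ in place of $a$. Since $a\le r$, Hölder's inequality gives (27). ∎

### C.3 Proof of Theorem 3

Take $T=2$ and $G=\lfloor s/16\rfloor$. Then $|J|=8G\le s/2$, and $I$ contains $G$ disjoint blocks of $\lceil p/s\rceil$ indices. Let $K_0\ge128$ be a fixed integer such that $\omega_L\le c_2$ for all $L\ge K_0$. We choose $K$ and $L$ as follows.

* Under (O), $K$ is the smallest integer $K\ge K_0$ such that $K^{2\nu}t_K\ge n$. We take $L=K$ if $a\ge\beta$, and $L=K_0$ otherwise.
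* Under (G), $K$ is the smallest integer $K\ge K_0$ such that $n\omega_K^2\le t_K$. We take $L=K$.

In both cases, the minimality of $K$ and (23) imply $K^{-\beta}\ge c\psi$.

By the Varshamov–Gilbert bound [23, Lemma 2.9], there is a set $\Omega\subseteq\{-1,1\}^K$ with at least $2^{K/8}$ elements and pairwise Hamming distances at least $K/8$. A *letter* is a pair consisting of a position within a block and an element of $\Omega$. The number $N_0$ of letters is at least $(p/s)2^{K/8}\ge2^{16}$.

Among words of $G$ letters, a Hamming ball of radius $G/2$ has at most $2^GN_0^{G/2}$ elements. Hence there exist $N\ge N_0^{G/4}$ words with pairwise distances at least $G/2$. In particular, $\log N\ge\max(ct_K,4\log2)$.

A word specifies an index $j_l$ in the $l$-th block and a vector $\epsilon^l\in\Omega$, for $l=1,\dots,G$. For a constant $0<\kappa\le1/16$, we associate with it the function

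$$
\delta(x_I)=4\kappa b\,(L/K)^\beta\sum_{l=1}^G\theta_{\epsilon^l}(x_{j_l}),\qquad\text{where } b=\frac{R}{\sqrt s\,\|\eta\|_\beta L^\beta}.
$$

The function $f_\delta$ has $9G\le s$ non-zero components. For $\kappa$ small enough, it belongs to $\mathcal F_\infty(s,\beta,R)$.

The law of $u$ is the same for all words. We have $|u|\le\kappa$, and by Hoeffding's lemma we can take $Gv^2=\kappa^2(L/K)^{2\beta}\le1$. Thus Lemmas 3 and 4 apply, with a common reference law.

Under (O), Lemma 5 and the property of independent pairs recalled above give $\varrho\le CK^{-a}$. The divergence in Lemma 4 is then at most

$$
C\kappa^2K^{-2a-2\beta}L^{2\beta-2a}\le C\kappa^2K^{-2\nu}\le C\kappa^2t_K/n.
$$

Under (G), we use $\varrho\le1$, and the divergence is at most $C\kappa^2\omega_K^2\le C\kappa^2t_K/n$. For $\kappa$ small enough, the quantity (18) is therefore at least $1/2$.

Two distinct letters in one block give functions $\theta_\epsilon(x_j)$ at squared distance at least $\|\theta\|^2/2$. So, for distinct words,

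$$
\|f_\delta-f_{\delta'}\|^2\ge cG\kappa^2\frac{R^2}{s}K^{-2\beta}\ge cR^2\psi^2.
$$

An estimator whose error is less than half of the minimal distance identifies the word. This proves the theorem. ∎

### C.4 Proof of Theorem 4

(i) We have $\ell\le2\log p$. If $C$ is large enough, the assumption on $n$ gives $\log\{n/(s\ell)\}\ge(C/2)(s/\rho^2)^{1/\beta}$. Increasing $C$ if necessary, we deduce from Corollary 1 that $\|\hat f-f\|<\rho/2$ with probability at least $1-e^{-s\ell}\ge1-1/p$. On this event, the selected set is correct at level $\rho$.

(ii) Take $G=T=\lfloor\sqrt{s-1}/2\rfloor\ge2$. Then $|J|\le s-1$ and $|I|\ge p/2\ge17$. For $j\in I$, set

$$
\delta_j(x_I)=\sqrt2\,\rho\cos(2\pi x_j),\qquad b=\frac1{\|\eta\|_\beta L^\beta},\qquad L=\big\lfloor c_3(s/\rho^2)^{1/(2\beta)}\big\rfloor.
$$

For $\rho\le1$, the function $f_{\delta_j}$ belongs to $\mathcal F_\infty(s,\beta,\sqrt s)$, and its $j$-th component has norm $\rho$. The law of $u$ is symmetric and does not depend on $j$. For $c_3$ small enough,

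$$
|u|\le C\rho L^\beta/\sqrt s\le1/16.
$$

Hence (19) holds with $v=1/16$.

By choosing $\rho_0$ small, we can make $L$ as large as we wish. Since $G\le\sqrt s\le CL^\beta$, it follows from (23) that $G\omega_L^2\le e^{-cL^2}$. Lemmas 3 and 4 therefore apply. The laws of one observation corresponding to the indices $j\in I$ are all within $\chi^2$-divergence

$$
d\le\tfrac18\exp\{-c(s/\rho^2)^{1/\beta}\}
$$

of a common law. If $n\le\exp\{c(s/\rho^2)^{1/\beta}\}\log p$, then $nd\le\frac18\log p\le\frac14\log|I|$. Also, $\log2\le\frac14\log|I|$. A correct set satisfies $\hat S\cap I=\{j\}$. By (18), there is an index $j$ for which this fails with probability at least $1/2$.

It remains to prove (9). Consider any two coordinates. With probability at least $1-2/T$, neither of them is compensating, and they are then independent and uniform. In each of the remaining cases, (20) shows that their joint density is built from fixed smooth densities, evaluated at $Lx_l+u$ for the compensating indices $l$, and possibly integrated over $x_j$. Here $u$ is a multiple of $\cos(2\pi x_j)$ with amplitude at most $1/16$. The $C^r$ norm of this density is thus at most $C_rL^r$. The bivariate marginal density therefore differs from 1 by at most $C_rL^r/T$ in $C^r$ norm, which is (9). ∎
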